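# How Much Must a Fair Auction Know?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers are substitutes, the core of a combinatorial auction contains a Lorenz-dominant vector, but a strategy-proof auction generally cannot select it. We ask how much the planner must be told in advance for such an auction to exist. Under substitutes, one number suffices: the vector is the outcome of a Vickrey auction with a single aggregate reserve. If, in addition, the highest value lies in $[1,H]$, a deterministic auction can get within a factor $1-\varepsilon$ with $\log_2\log_2H+\log_2(1/\varepsilon)+O(1)$ bits of advice. This is optimal up to an additive constant, for any number of buyers and goods. For unrestricted valuations, any fixed factor requires $\Omega(n)$ bits with $n$ buyers, even when a Lorenz-dominant vector exists and the planner knows the efficient allocation and the winning values. Finally, for two or more buyers who are substitutes, we construct a game whose rules use no information about values. Truthful bidding is dominant, and given truthful bids, every optimal move of an informed seller yields the Lorenz-dominant vector.

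**Keywords:** Combinatorial auctions; Lorenz dominance; core; dominant strategies; side information; reserve prices.

## 1 Introduction

A regulator sells two licences, North and South, to two buyers with additive values. Buyer 1 values North at 60. Buyer 2 wants only South and values it at 40. The regulator knows all this, but she does not know whether buyer 1 values South at 20 or at 30. Table 1 compares Vickrey–Clarke–Groves (VCG) payments with those of the fairest stable outcome, the Lorenz-dominant core vector of Maniyar (2026).

**Table 1: Two auctions with the same winners and the same surplus**

| Buyer 1's value for South | Surplus | VCG payments | Fair payments | Fair payoffs (seller, 1, 2) |
|:-:|:-:|:-:|:-:|:-:|
| 20 | 100 | (0, 20) | (20, 20) | (40, 40, 20) |
| 30 | 100 | (0, 30) | (15, 30) | (45, 45, 10) |

No truthful auction charges the fair payments in both rows, because buyer 1 would overstate her value for South in order to pay less for North. Maniyar shows that fairness and truthful bidding conflict in general. He then implements the fair division by a bargaining game in which the coalitional values are common knowledge. The rules of that game contain the total surplus and all $n$ marginal contributions.

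This leaves a wide gap between a planner who knows nothing and one who knows enough to impose the answer. This paper asks: how much must the planner know in order to reach the fair division when buyers know only their own values?

**First contribution.** When buyers are substitutes, she needs one number. Table 1 shows that the surplus will not do. The right number is the total payoff of the buyers in the fair division. The planner enters it in a VCG auction as her own all-or-nothing bid for the goods. Truthful bidding is then dominant, and the outcome is exactly the Lorenz-dominant vector (Theorem 1). In Table 1 the number is 60 in the first row and 55 in the second.

**How much information is in that number?** One real number can encode a whole profile, so we also count bits. Under substitutes, the advice needed for approximate fairness depends only on the range of values and the accuracy. Up to an additive constant, it is the same as for one buyer and one good (Theorem 2). If the highest value is known within a factor of a million, 14 bits give every player at least 99% of her fair payoff.

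**Second contribution.** With complements the answer changes sharply. We construct auctions that all have a Lorenz-dominant vector, the same efficient allocation and the same winning values. Yet a deterministic truthful auction needs at least $\alpha n/13-1$ bits to be stable and within a factor $\alpha$ of Lorenz dominance (Theorem 3).

**Third contribution.** Under substitutes, the planner needs no advice if the seller is informed. With at least two buyers, the seller posts a deal, attaches one of two warranties to each price, and invites bids. Truthful bidding is dominant, and it distributes the entire surplus after every post. Given truthful bids, each optimal post yields the Lorenz-dominant vector (Theorem 4).

**Organisation.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 contains the results on advice, and Section 5 those on an informed seller. Appendices A–D prove Theorems 1–4.

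## 2 Related literature

**Fairness and stability in auctions.** VCG is stable exactly when buyers are substitutes (Bikhchandani and Ostroy, 2002). Maniyar (2026) shows that this condition also gives a Lorenz-dominant core vector, and relates it to the egalitarian solution of Dutta and Ray (1989). Day and Milgrom (2008) study auctions that select from the reported core, and Cheng et al. (2023) select the buyers' leximin point. These auctions are not truthful in general.

**Side information.** Balcan, Prasad and Sandholm (2023, 2025) use information about buyers to raise VCG payments, building on the weakest types of Krishna and Perry (1998). Prasad, Balcan and Sandholm (2025) show that such information can make truthful core selection possible. We require a particular core vector and minimise the information. Our reserve auction is not a new format. It is an affine maximiser (Roberts, 1979), and its payments are the weakest-type payments for a known lower bound on surplus. What is new is that one reserve produces the Lorenz-dominant vector.

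The closest question is that of Nakamura (2026), who studies the information needed to overcome implementation impossibilities. He shows that knowing the surplus suffices to implement equal division in dominant strategies. When the Lorenz-dominant vector is an equal division, Theorem 1 is an auction counterpart of his result. When core constraints force an unequal division, the surplus can be insufficient, as in Table 1.

**Communication.** Theorem 2 uses the binning idea of Slepian and Wolf (1973). Theorem 3 uses discrepancy on cylinder intersections (Babai, Nisan and Szegedy, 1992) and an encoding of incompatible allocations in the spirit of Nisan and Segal (2006). The underlying problem of sharing a capacity under local information resembles that of Papadimitriou and Yannakakis (1993). Aggarwal et al. (2005) connect truthful pricing to guessing games in which each player sees everyone's data but her own.

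**Implementation.** Moore and Repullo (1988) give general stage mechanisms for completely informed players. Our game requires only the seller to be informed. Letting one player move first, so that the others have dominant strategies and the budget balances, goes back to Crémer and Riordan (1985).

## 3 The model

### 3.1 The core and the Lorenz-dominant vector

A seller $s$ owns a finite, nonempty set of goods $G$, which she values at zero. The buyers are $B=\{1,\dots,n\}$. Buyer $i$ has quasilinear utility and a monotone valuation $v_i:2^G\to\mathbb R_+$ with $v_i(\varnothing)=0$. The seller's payoff is the sum of the payments.

For $C\subseteq B$, let $U(C)$ be the largest total value from allocating the goods within $C$. Write
$$W=U(B),\qquad W_{-i}=U(B\setminus\{i\}),\qquad m_i=W-W_{-i}.$$
We write $W(b)$ and $W_{-i}(b)$ for the same quantities computed from bids $b$. For a vector $x$, let $x(C)=\sum_{i\in C}x_i$.

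The *core* consists of the nonnegative payoff vectors $x=(x_s,x_1,\dots,x_n)$ with total $W$ such that $x_s+x(C)\ge U(C)$ for all $C\subseteq B$. Core vectors are also called *stable*. *Buyers are substitutes* if $W-U(B\setminus T)\ge\sum_{i\in T}m_i$ for all $T\subseteq B$.

Let $L_r(x)$ be the sum of the $r$ smallest coordinates of $x$. Among vectors with the same total, $x$ *Lorenz dominates* $x'$ if $L_r(x)\ge L_r(x')$ for all $r$.

**Definition 1.** A core vector $x$ is *$\alpha$-fair* if $L_r(x)\ge\alpha L_r(x')$ for every core vector $x'$ and every $r$. A 1-fair vector is *Lorenz dominant*.

**Fact 1** (Maniyar, 2026, Theorem 1 and Box Lemma). *Suppose buyers are substitutes. The core is the set of nonnegative vectors with total $W$ and $x_i\le m_i$ for all $i\in B$. Its unique Lorenz-dominant vector $\pi$ is*
$$\pi_s=\sigma,\qquad \pi_i=\min\{\sigma,m_i\},$$
*where $\sigma\ge0$ is the unique fixed point of the nonincreasing function*
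$$\rho(z)=W-\sum_{i\in B}\min\{z,m_i\}.$$

Let $\varphi=W-\sigma$ be the buyers' total payoff at $\pi$.

### 3.2 Advice

An *auction* is a deterministic map from reported valuations to an allocation and payments. It is *DSIC* if truthful reporting is a dominant strategy for every valuation. A *Groves auction* chooses an allocation $X$ that is efficient for the bids $b$ and charges
$$p_i=h_i(b_{-i})-\sum_{j\ne i}b_j(X_j).$$
It is DSIC for any functions $h_i$ (Groves, 1973). Under truthful bidding, buyer $i$ receives $W-h_i(v_{-i})$.

**Definition 2.** An *advice scheme* on a set $D$ of valuation profiles assigns a message to each profile in $D$, and a DSIC auction to each message. It is *$\alpha$-fair* if, at every $v\in D$, truthful bidding in the auction for $v$'s message gives an $\alpha$-fair vector.

The message stands for what the planner learns before the auction, and bids cannot change it. A scheme with $M$ messages uses $\log_2M$ bits. Both of our lower bounds use incentives only through the following standard observation.

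**Lemma 1.** *Suppose two profiles have the same message and differ only in buyer $i$'s valuation. If each of her two valuations is indifferent between the two bundles she receives, then she makes the same payment at both profiles.*

*Proof.* Otherwise the type that pays more gains by reporting the other type. ∎

## 4 Fair auctions with advice

### 4.1 The main result

The *reserve auction* with reserve $R\ge0$ works as follows. If $W(b)<R$, nothing is sold and nobody pays. Otherwise it chooses an efficient allocation $X$ and charges
$$p_i=\max\{R,W_{-i}(b)\}-\sum_{j\ne i}b_j(X_j).$$
The reserve applies to the total winning bid, so revenue may be below $R$. At $R=0$ the auction is VCG.

**Theorem 1.** *For every $R\ge0$ and all valuations, the reserve auction is DSIC and ex post individually rational, and its payments are nonnegative. Suppose buyers are substitutes and bid truthfully.*

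1. *If $R=\varphi$, the payoff vector is $\pi$.*
2. *If $\varphi\le R\le\varphi+\varepsilon\sigma$ with $0\le\varepsilon\le1$, the outcome is stable and every player $j$ receives at least $(1-\varepsilon)\pi_j$. In particular, it is $(1-\varepsilon)$-fair.*
3. *If $R\le\varphi$, the outcome is stable and Lorenz dominates the VCG outcome.*

The theorem rests on the identity
$$\min\{\sigma,m_i\}=W-\max\{\varphi,W_{-i}\}.$$
The level $\sigma$ depends on buyer $i$'s report through the surplus and through the other buyers' marginal contributions. The identity shows that fixing $\varphi$ removes both sources of manipulation. The remaining term $W_{-i}$ is computed from the other buyers' bids. The planner does not even need to know whose caps bind.

**Example 1.** In the first row of Table 1, $W_{-1}=40$, $W_{-2}=80$ and $\varphi=60$. With $R=60$, buyer 1 pays $\max\{60,40\}-40=20$ and buyer 2 pays $\max\{60,80\}-60=20$. These are the fair payments.

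### 4.2 How many bits are needed?

Let $D_H$ be the set of profiles at which buyers are substitutes and $\max_i v_i(G)\in[1,H]$.

**Theorem 2.** *Let $H\ge2$ and $0<\varepsilon\le1/2$. For any number of buyers and goods, the least number $M$ of messages in a $(1-\varepsilon)$-fair advice scheme on $D_H$ satisfies*
$$\frac{\ln H}{3\varepsilon}\;\le\; M\;\le\;1+(1+\log_2H)\Big(2+\frac6\varepsilon\Big).$$

Rounding $\varphi$ does not give this bound. Theorem 1 calls for precision $\varepsilon\sigma$, and $\varphi$ can be as large as $n\sigma$. However, $\varphi$ is close to every $W_{-i}$. When setting buyer $i$'s payment, the planner can read the leading digits of $\varphi$ from the other bids, so the advice need only supply the scale and the trailing digits.

**Remark 1.** If its advice is wrong, the scheme in the proof remains DSIC but can violate individual rationality. Sending the whole rounded reserve and running the reserve auction removes this risk, at a cost of at most $\log_2n+O(1)$ further bits.

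### 4.3 Can the substitutes condition be dropped?

One might expect little advice to suffice whenever a Lorenz-dominant vector exists. The next theorem shows that this fails, even for a crude approximation.

**Theorem 3.** *Let $0<\alpha\le1$, $k=\lceil4/\alpha\rceil$ and $n\ge2k$. There is a finite set $D$ of profiles with $n$ buyers and $O(n^4)$ goods such that:*

1. *all profiles in $D$ have the same unique efficient allocation and the same winning values;*
2. *every profile in $D$ has a Lorenz-dominant vector;*
3. *every $\alpha$-fair advice scheme on $D$ has at least $(4/3)^{\lfloor n/k\rfloor-1}$ messages, and so uses at least $\alpha n/13-1$ bits.*

On this set, stability alone needs no advice: the planner can offer each buyer her efficient bundle at its known value. The entire cost is due to fairness.

In the construction, buyers form groups of $k$, and stability limits the total payoff of each group. Either all members of a group can share in that total, or essentially only one can. Fairness requires a large payoff for a lone claimant, while stability forbids large payoffs for all $k$. The other buyers' bids show whether a given buyer is a claimant. They say almost nothing about whether she is the only one.

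**Remark 2.** A planner who knows $W$ can always be $1/(n+1)$-fair. She uses the Groves auction with $h_i=(nW+W_{-i}(b))/(n+1)$, which gives buyer $i$ the payoff $m_i/(n+1)$. This outcome is the average of $n+1$ core vectors. In one of them the seller takes everything. In each of the others, one buyer takes $m_i$ and the seller takes the rest. Every player therefore gets at least $1/(n+1)$ of her largest core payoff. By Theorem 3, a bounded number of further bits improves this worst-case guarantee by at most a constant factor.

Theorem 3 is a worst-case statement, and its valuations have exponentially long descriptions. It does not say that every domain with complements is hard.

## 5 Implementation by an informed seller

### 5.1 The seller names the reserve

A seller who could set the reserve freely would choose $R=W$ and take the whole surplus. Suppose instead that, after a sale, she may keep revenue only up to $W(b)-R$. Any excess goes to an outside party.

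**Corollary 1.** *Suppose buyers are substitutes and bid truthfully. Then $R=\varphi$ is optimal for the seller. Every optimal reserve yields $\pi$, with nothing paid to the outside party.*

*Proof.* The case $W=0$ is trivial, so let $W>0$ and hence $\sigma>0$. A reserve above $W$ earns zero. Otherwise, with $z=W-R$, the seller earns $\min\{z,\rho(z)\}$ by equation (2) of Appendix A. This is at most $\sigma$, with equality at $z=\sigma$. Equality requires $z\ge\sigma$ and $\rho(z)=\sigma$. Then $\min\{z,m_i\}=\pi_i$ for all $i$, and revenue does not exceed $z$. ∎

Here the seller needs to know only $\varphi$. After other announcements, however, surplus can be lost. Maniyar (2026) asks for rules that do not refer to the target, allow any proposal, and never destroy surplus. The next game meets these requirements for truthful bids without any data on valuations.

### 5.2 The warranty game

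Let $n\ge2$. The game has two stages.

1. *Post.* The seller posts an allocation $Y$, prices $q\in\mathbb R^B$ and a set $S\subseteq B$ of *partners*. Her posted revenue is $z=q(B)$.
2. *Bids.* The buyers bid $b$. Buyer $j$'s posted payoff is $y_j=b_j(Y_j)-q_j$. Her *shortfall* $f_j$ is $\max\{z-y_j,0\}$ if $j\in S$, and zero otherwise. The outcome is that of the Groves auction with
$$h_i=-\frac1{n-1}\sum_{j\ne i}f_j+\begin{cases}z+\sum_{j\ne i}y_j,& i\in S,\\[2pt] \min\big\{z+\sum_{j\ne i}y_j,\;W_{-i}(b)\big\},& i\notin S.\end{cases}\tag{1}$$

Each price thus carries a warranty. A buyer outside $S$ does at least as well as under VCG. A partner is promised as much as the seller has posted for herself. If that promise is broken, the seller pays the shortfall to the *other* buyers, so the partner gains nothing by exaggerating it.

In a *truthful equilibrium*, the buyers bid truthfully after every post, and the seller, knowing the valuations, chooses a post that maximises her payoff.

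**Theorem 4.** *Let $n\ge2$. After every post in the warranty game, truthful bidding is dominant and gives payoffs that sum to $W$. If buyers are substitutes, a truthful equilibrium exists, and every truthful equilibrium yields $\pi$.*

**Example 2.** In the first row of Table 1, the seller posts both licences at 20 and names buyer 1 as her partner. She earns 40. If she raises the price of North to 30, her posted revenue is 50 and buyer 1's posted payoff is 30. She then owes a shortfall of 20 and keeps 30. If she drops buyer 1 as a partner, North is priced at zero and she keeps 20.

**Remark 3.** Theorem 4 needs less information than Maniyar's game, but it concerns truthful equilibria only, whereas his result covers all pure subgame-perfect equilibria. A buyer's payoff can also be negative after a suboptimal post.

## Appendix A. Proof of Theorem 1

Fix buyer $i$ and the bids $b_{-i}$, and let $\nu=\max\{R,W_{-i}(b)\}$. Give a sale with allocation $X$ the score $v_i(X_i)+\sum_{j\ne i}b_j(X_j)$, and give cancellation the score $R$.

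Whatever $i$ bids, her payoff is the score of the outcome minus $\nu$. For a sale this is the payment rule. Cancellation occurs only if $W_{-i}(b)\le W(b)<R$, and then $\nu=R$. Truthful bidding attains the highest score, $\max\{R,W(v_i,b_{-i})\}$, which is at least $\nu$. This proves DSIC and individual rationality. Payments are nonnegative because $W_{-i}(b)\ge\sum_{j\ne i}b_j(X_j)$.

In all three parts of the theorem, $R\le W$. With $z=W-R\ge0$, the truthful payoffs are
$$x_i=\min\{z,m_i\},\qquad x_s=\rho(z).\tag{2}$$
The substitutes condition for $T=B$ gives $x_s\ge W-\sum_im_i\ge0$. Hence $x$ is stable by Fact 1.

In part 2, $(1-\varepsilon)\sigma\le z\le\sigma$. Thus $x_i\ge(1-\varepsilon)\pi_i$ and $x_s\ge\rho(\sigma)=\sigma$. It follows that $L_r(x)\ge(1-\varepsilon)L_r(\pi)$ for every $r$. Part 1 is (2) with $z=\sigma$.

In part 3, $z\ge\sigma\ge\rho(z)$. Starting from VCG, transfer $m_i-z$ to the seller from each buyer with $m_i>z$. Each donor stays at or above $\sigma$, and the seller stays at or below $\sigma$. Such transfers from richer to poorer players weakly increase every $L_r$, and they end at $x$. ∎

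## Appendix B. Proof of Theorem 2

*Upper bound.* Let $V=\max_iv_i(G)$. Then $0\le m_i\le V$ for all $i$. The core constraint for the seller and a buyer of value $V$ gives $2\sigma\ge V$.

If $\sigma\ge V$, then $\pi$ is the VCG payoff vector. One message tells the planner to run VCG.

Otherwise, let $\lambda\in\{1,2,4,\dots\}$ satisfy $\lambda\le V<2\lambda$, and put
$$\delta=\varepsilon\lambda/2,\qquad K=\lceil6/\varepsilon\rceil+1,\qquad R=\delta\lceil\varphi/\delta\rceil.$$
Since $\delta\le\varepsilon\sigma$, we have $\varphi\le R\le\varphi+\varepsilon\sigma$. The message is $(\lambda,\ell)$, where $\ell$ is the residue of the integer $R/\delta$ modulo $K$. There are at most $(1+\log_2H)K$ such messages.

Given $(\lambda,\ell)$ and bids $b$, let $R_i$ be the unique number congruent to $\ell\delta$ modulo $K\delta$ such that
$$-2\lambda<R_i-W_{-i}(b)\le-2\lambda+K\delta.$$
Run the Groves auction with $h_i=\max\{R_i,W_{-i}(b)\}$. Since $h_i$ depends only on the message and $b_{-i}$, the auction is DSIC.

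At the true profile, $R-W_{-i}=(m_i-\sigma)+(R-\varphi)$. Using $V/2\le\sigma<V$, we obtain
$$-2\lambda<-\sigma\le R-W_{-i}<V/2+\delta<\lambda+\delta\le-2\lambda+K\delta.$$
Hence $R_i=R$ for every $i$. The payoffs are those of the reserve auction with reserve $R$, which are $(1-\varepsilon)$-fair by Theorem 1.

For Remark 1, note that $\varphi\le nV<2n\lambda$, so $0\le R/\delta\le\lceil4n/\varepsilon\rceil$.

*Lower bound.* Fix one good. Let buyer 1 value a bundle at $V\in[1,H]$ if it contains that good, and let all other values be zero. These profiles lie in $D_H$, and $\pi=(V/2,V/2,0,\dots,0)$.

In a stable outcome, buyer 1 receives the good at some price $p$, and the other buyers pay nothing. Comparing $L_n$ shows that $(1-\varepsilon)$-fairness requires $\min\{p,V-p\}\ge(1-\varepsilon)V/2$, that is,
$$\frac{2p}{1+\varepsilon}\le V\le\frac{2p}{1-\varepsilon}.$$
By Lemma 1, the message determines $p$. Each message therefore covers values of $\ln V$ in an interval of length $\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. Covering $[0,\ln H]$ takes at least $\ln H/(3\varepsilon)$ messages. ∎

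## Appendix C. Proof of Theorem 3

Let $g=\lfloor n/k\rfloor\ge2$, and note that $k\ge4$. We may assume $n=gk$. Any further buyers are given the zero valuation, so they receive zero throughout the core and only shift the index of the Lorenz sums.

Split $B$ into groups $B_1,\dots,B_g$ of size $k$. Put
$$c_t=k^{t-g}\quad(0\le t\le g),\qquad \kappa=c_0/n.$$

### C.1 Types

Let $\eta=2^{-n}/(6n)$ and $\gamma=4^{-n}\eta$. Each buyer has a type in a set $\Theta$ of size $Q=2n/\gamma^2=2^{O(n)}$. A *cylinder intersection* in $\Theta^{n-1}$ is a set $E_1\cap\dots\cap E_{n-1}$, where membership in $E_i$ does not depend on coordinate $i$.

**Lemma 2.** *There is a function $\chi:\Theta^{n-1}\to\{0,1\}$ such that $\big|\sum_{\tau\in E}(-1)^{\chi(\tau)}\big|\le\gamma Q^{n-1}$ for every cylinder intersection $E$.*

*Proof.* Choose $\chi$ uniformly at random. By Hoeffding's inequality, a given $E$ violates the bound with probability at most $2\exp(-\gamma^2Q^{n-1}/2)=2\exp(-nQ^{n-2})$. There are at most $2^{(n-1)Q^{n-2}}$ cylinder intersections. The probability of some violation is thus at most $(2/e)^{nQ^{n-2}}<1$. ∎

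Fix such a $\chi$. At a type profile $\theta\in\Theta^n$, call buyer $j$ *active* if $\chi(\theta_{-j})=1$. Call $\theta$ *polarised* if, in each group, either all members are active or exactly one is.

### C.2 Valuations

We first list some *plans*, and the value $w_i(a)$ of plan $a$ to buyer $i$. Values that are not specified are zero.

- The *base plan* is worth 2 to every buyer.
- For $1\le t\le g$, *plan $t$* is worth $(2n-c_t)/(n-k)$ to every buyer outside $B_t$.
- For each buyer $j$ and each $\tau\in\Theta^{B\setminus\{j\}}$ with $\chi(\tau)=0$, *plan $(j,\tau)$* is worth $(2n-\kappa)/(n-1)$ to every buyer $i\ne j$ with $\theta_i=\tau_i$.

Each $w_i$ depends only on $\theta_i$, and all its positive values lie in $[1,4]$.

There are $2^{O(n^2)}$ plans, so we can give them distinct binary names of length $O(n^2)$. Create a good $(i,j,\ell)$ for each ordered pair of distinct buyers and each position $\ell$. This gives $O(n^4)$ goods. Plan $a$ assigns $(i,j,\ell)$ to $i$ if digit $\ell$ of its name is 1, and to $j$ otherwise. Let $X^a$ be the resulting allocation, and define
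$$v_i(A)=\max\big(\{0\}\cup\{w_i(a):X_i^a\subseteq A\}\big).$$
Let $D$ be the set of valuation profiles that arise from polarised type profiles.

Suppose $a\ne a'$ and $i\ne j$. If the two names differ at position $\ell$, then $X_i^a$ and $X_j^{a'}$ share one of the goods $(i,j,\ell)$ and $(j,i,\ell)$. In any allocation, therefore, all buyers with positive value draw it from one plan. Hence
$$U(C)=\max_a\sum_{i\in C}w_i(a).$$
The base plan has total value $2n$, every other plan has less, and the base bundles exhaust the goods. So the base allocation is the unique efficient one, and each buyer values her bundle at 2. This proves part 1.

### C.3 The core and its Lorenz-dominant vector

**Lemma 3.** *A nonnegative vector $x$ with total $2n$ is in the core if and only if $x(B_t)\le c_t$ for every group and $x_j\le\kappa$ for every inactive buyer $j$.*

*Proof.* The core constraints are $x_s+x(C)\ge\sum_{i\in C}w_i(a)$ for all $C$ and $a$. Plan $t$ with $C=B\setminus B_t$ gives $x(B_t)\le c_t$. For an inactive $j$, plan $(j,\theta_{-j})$ with $C=B\setminus\{j\}$ gives $x_j\le\kappa$.

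Conversely, assume these inequalities. Then $x_i\le1$ for every buyer, and $x_s\ge2n-\sum_{t\ge1}c_t>2n-2$. Since positive plan values are at least 1, the tightest constraint for plan $a$ has $C=\{i:w_i(a)>0\}$. For the base plan it holds with equality. For the plans $t$ and $(j,\theta_{-j})$ it is one of the assumed inequalities. Any other plan has positive value to at most $n-2$ buyers, so its total value is at most $2n(n-2)/(n-1)<2n-2<x_s$. ∎

Fix a polarised $\theta$, and define $x^*$ as follows. Each inactive buyer gets $\kappa$. The active members of $B_t$ share the rest of $c_t$ equally. The seller gets what remains. By Lemma 3, $x^*$ is in the core.

Since $\kappa\le c_t/k$, an active member of $B_t$ gets between $c_t/k=c_{t-1}$ and $c_t$. Arrange the players in blocks: the inactive buyers, then the active members of $B_1,\dots,B_g$ in turn, and finally the seller. Then $x^*$ is constant on each block and nondecreasing from one block to the next.

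For $0\le t\le g$, let $C_t$ consist of all inactive buyers together with $B_1\cup\dots\cup B_t$. This set is a disjoint union of groups and single inactive buyers, and $x^*$ meets each of their bounds in Lemma 3 with equality. So every core vector $x$ satisfies
$$L_{|C_t|}(x)\le x(C_t)\le x^*(C_t)=L_{|C_t|}(x^*).\tag{3}$$
The Lorenz sums also agree at $r=0$ and $r=n+1$. Across each block, $L_r(x^*)$ is linear in $r$ and $L_r(x)$ is convex in $r$. Hence $L_r(x)\le L_r(x^*)$ for all $r$. This proves part 2.

Call a member $i$ of $B_t$ *well paid* if $x_i\ge2c_t/k$.

**Lemma 4.** *At a polarised profile, let $x$ be $\alpha$-fair. Each group has at most $k/2$ well-paid members. If a group has exactly one active member, she is well paid.*

*Proof.* The first claim follows from $x(B_t)\le c_t$. For the second, $\alpha$-fairness and (3) give $x(C_t)\ge\alpha x^*(C_t)\ge\alpha c_t\ge4c_t/k$. Apart from the active member of $B_t$, everyone in $C_t$ is inactive or in an earlier group. Together they get at most $c_0+\dots+c_{t-1}\le c_t/(k-1)\le2c_t/k$. ∎

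### C.4 Counting messages

Take an $\alpha$-fair scheme on $D$ with $M$ messages, and fix one message. Define $\beta_i(\theta_{-i})\in\{0,1\}$ to be 1 exactly when $\theta_{-i}$ extends to a polarised profile that has this message and at which $i$ is well paid.

Buyer $i$ receives the same bundle, at the same value, throughout $D$. By Lemma 1, her payoff is the same at all polarised extensions of $\theta_{-i}$ with this message. At any polarised profile with this message, therefore, $\beta_i=1$ if and only if $i$ is well paid.

Now draw $\theta$ uniformly from all of $\Theta^n$. The *state* of buyer $i$ is the pair $(\chi(\theta_{-i}),\beta_i(\theta_{-i}))$. If $\psi$ is any $[0,1]$-valued function of the states of the buyers other than $j$, then
$$\big|\mathbb E[\psi\,\mathbf 1\{j\text{ active}\}]-\mathbb E[\psi\,\mathbf 1\{j\text{ inactive}\}]\big|\le\eta.\tag{4}$$
To see this, fix $\theta_j$. The state of $i\ne j$ does not depend on $\theta_i$. Each of the $4^{n-1}$ assignments of states to these buyers thus defines a cylinder intersection in $\theta_{-j}$. By Lemma 2, each contributes at most $\gamma$ to the difference.

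For $A\subseteq B_t$, let $I_A$ be the indicator that $A$ is the set of active members of $B_t$. Define
$$\omega_t=I_{B_t}+\frac1k\sum_{i\in B_t}I_{\{i\}},\qquad Z_t=I_{B_t}\mathbf 1\{\beta(B_t)\le k/2\}+\frac1k\sum_{i\in B_t}\beta_iI_{\{i\}}.$$
Both are $[0,1]$-valued functions of the states in $B_t$, and $\omega_t$ does not depend on the message. If $\theta$ is not polarised, then $\prod_t\omega_t=0$. If $\theta$ is polarised and has the fixed message, Lemma 4 gives $Z_t=\omega_t$ for all $t$. Consequently,
$$\mathbb E\prod_t\omega_t\;\le\sum_{\text{messages}}\mathbb E\prod_tZ_t.\tag{5}$$

Let $\psi$ be a $[0,1]$-valued function of the states outside $B_t$. Apply (4) to one member of $B_t$ at a time. This shows that the $2^k$ numbers $\mathbb E[\psi I_A]$ differ from one another by at most $k\eta$. They sum to $\mathbb E\psi$, so each is within $k\eta$ of $2^{-k}\mathbb E\psi$. Therefore
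$$\mathbb E[\psi\omega_t]\ge2\cdot2^{-k}\,\mathbb E\psi-2k\eta.\tag{6}$$

Applying (4) to the members other than $i$ gives $\mathbb E[\psi\beta_iI_{\{i\}}]\le\mathbb E[\psi\beta_iI_{B_t}]+k\eta$. Hence
$$\mathbb E[\psi Z_t]\le\mathbb E\Big[\psi I_{B_t}\Big(\mathbf 1\{\beta(B_t)\le k/2\}+\frac{\beta(B_t)}k\Big)\Big]+k\eta.$$
The expression in the large parentheses never exceeds $3/2$, so
$$\mathbb E[\psi Z_t]\le\tfrac32\cdot2^{-k}\,\mathbb E\psi+3k\eta.\tag{7}$$

Apply (6) and (7) for $t=1,\dots,g$, taking $\psi$ to be the product of the preceding factors. The multipliers are below 1, so the accumulated errors are at most $2n\eta$ and $3n\eta$. With $\eta=2^{-n}/(6n)$, this gives
$$\mathbb E\prod_t\omega_t\ge2^{-n}\big(2^g-\tfrac13\big),\qquad \mathbb E\prod_tZ_t\le2^{-n}\big((\tfrac32)^g+\tfrac12\big).$$
By (5), and since $g\ge2$,
$$M\ge\frac{2^g-1/3}{(3/2)^g+1/2}\ge\frac{(11/12)\,2^g}{(11/9)\,(3/2)^g}=\Big(\frac43\Big)^{g-1}.$$
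Finally, $k\le5/\alpha$ gives $g-1\ge\alpha n/5-2$. As $\log_2(4/3)>0.4$, we obtain $\log_2M\ge\alpha n/13-1$. ∎

## Appendix D. Proof of Theorem 4

Given the post, $y_j$ and $f_j$ depend only on $b_j$, so $h_i$ in (1) does not depend on $b_i$. The second stage is therefore a Groves auction. Truthful bidding is dominant and yields an efficient allocation. All payments are made to the seller, so payoffs sum to $W$.

Fix any post and assume truthful bids. Let $\Delta=W-\sum_jv_j(Y_j)\ge0$, so that $W=z+y(B)+\Delta$. Put
$$d_i=\begin{cases}y_i+\Delta,&i\in S,\\ \max\{y_i+\Delta,\,m_i\},&i\notin S.\end{cases}$$
By (1), buyer $i$ receives $d_i+\sum_{j\ne i}f_j/(n-1)$. The seller receives
$$u=W-\sum_{i\in B}(d_i+f_i).$$

Since $d_i\ge y_i+\Delta$ for every buyer,
$$u\le z-(n-1)\Delta-f(B).\tag{8}$$
A partner has $d_i+f_i\ge z$, and any other buyer has $d_i\ge m_i$. Thus
$$d_i+f_i\ge\min\{z,m_i\}\quad\text{for all }i,\qquad\text{and so}\qquad u\le\rho(z).\tag{9}$$
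Together these give $u\le\min\{z,\rho(z)\}\le\sigma$.

The seller attains $\sigma$ by posting an efficient $Y$, the prices $q_i=v_i(Y_i)-\pi_i$ and the partners $S=\{i:m_i>\sigma\}$. Indeed, then $z=\sigma$, $\Delta=0$, $f=0$ and $d_i=\pi_i$. So a truthful equilibrium exists, and every optimal post has $u=\sigma$.

Consider any optimal post. By (8), $z\ge\sigma$, and (9) then gives $d_i+f_i\ge\pi_i$. Both sides sum to $W-\sigma$, so $d_i+f_i=\pi_i$ for every $i$.

It remains to show that $f=0$. If $z=\sigma$, this follows from (8). If $z>\sigma$, a partner would have $d_i+f_i\ge z>\pi_i$, so there are no partners and again $f=0$. Each buyer therefore receives $d_i=\pi_i$, and the seller receives $\sigma$. ∎
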